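# Adaptive policies without consistent estimators in discounted dynamic programming with observed rewards

Claude

*Autonomous unpublished manuscript*

Discounted Markov decision models with Polish state and action spaces and an unknown parameter are studied without any identifiability or recurrence hypothesis. The rewards are bounded and observed, and the usual continuity and compactness conditions hold. The transition law is continuous in the parameter in total variation, uniformly in the state and the action. It is shown that one randomized policy is then asymptotically optimal in the sense of Schäl for all parameter values. For Lipschitz dependence on a parameter in $[0,1]^p$, at most $m$ actions per state and discount factor $\beta$, the best bound on the total loss in $N$ stages that holds for all such models is, up to logarithmic factors, $N^\alpha$, where

$$\alpha=\max\Big\{\frac12,\ \frac{p+1}{p+2+\lambda p}\Big\},\qquad \lambda=\frac{\log(1/\beta)}{\log m}.$$

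Thus $\alpha=1/2$ exactly when $m\beta\le 1$.

KEYWORDS: Markov decision process, Polish state space, Discounted reward criterion, Asymptotically optimal policies, Identifiability, Minimax loss.

## 1. Introduction

Hernández-Lerma [7] constructed asymptotically optimal adaptive policies for discounted models on Polish spaces from two main hypotheses. The model must depend continuously on the unknown parameter, uniformly in the state and the action. There must also be estimators of the parameter that are strongly consistent under *every* policy. We ask what the second hypothesis buys once the first is granted. Keeping the other assumptions of [7], and supposing that the rewards are observed, we show the following.

(i) A randomized policy that is asymptotically optimal in the sense of Schäl [15] always exists (Theorem 1).

(ii) For Lipschitz models with a parameter in $[0,1]^p$ and at most $m$ actions per state, a second policy has total loss $O(N^\alpha\log N)$, whatever the state space (Theorem 2).

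(iii) In the worst case the exponent $\alpha$ cannot be lowered, even among models that do have strongly consistent estimators (Theorem 3).

The question arises because consistency under every policy is a severe requirement. It fails as soon as there is an uninformative action that can be repeated forever. Nor can it be restored in general by forced experiments, since the process need not return to the states where the parameter matters. We use instead estimators that become correct only about what can happen soon from the current state.

Our results should also be compared with work on general reinforcement learning. For *countable* classes of environments with finitely many actions, asymptotic optimality without identifiability was proved in the mean by Leike et al. [12], and almost surely by Cohen, Catt and Hutter [4]. For geometric discounting, those existence results are special cases of Theorem 1: take the history as the state and give the parameter set the discrete topology. Lattimore, Hutter and Sunehag [11] treat finite and compact classes, for a prescribed accuracy. As to rates, the order $\sqrt N$ is known for finite state and action spaces [6]. For $m=\infty$ our exponent is the one familiar from Lipschitz bandits [9]. A threshold involving $m$ and $\beta$ appears in open-loop planning with a simulator [3], but it lies at $m\beta^2=1$. To our knowledge, the exponent $\alpha$ and the threshold $m\beta=1$ are new.

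Several tools are borrowed. Section 3 uses Scheffé's test [5], Lepski's selection rule [13], and experiments that are continued at random one stage at a time, as in [4]. Section 4 uses a likelihood biased towards large rewards [10], in the sampling form and with the decoupling method of Zhang [17] and Agarwal and Zhang [1]. It also uses resampling at geometric times, as in [16].

Section 2 describes the model. Statements (i), (ii) and (iii) are proved in Sections 3, 4 and 5, respectively, and Section 6 lists what remains open.

## 2. The decision model

We consider decision models $(S,A,q(\theta),r(\theta),\beta)$, $\theta\in T$, that satisfy the following conditions.

(A1) The spaces $S$, $A$ and $T$ are Polish, and $0<\beta<1$. The sets $A(x)$ of admissible actions are nonempty and compact, and $K:=\{(x,a):a\in A(x)\}$ is measurable. For each $\theta$, $q(x,a,\theta,\cdot)$ is a transition law from $K$ to $S$.

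(A2) For all $x$, $\theta$ and bounded measurable $u$, the functions $a\to r(x,a,\theta)$ and $a\to\int q(x,a,\theta,dy)u(y)$ are continuous on $A(x)$.

(A3) If $\theta'\to\theta$, then

$$\rho(\theta,\theta'):=\sup_{(x,a)\in K}\|q(x,a,\theta,\cdot)-q(x,a,\theta',\cdot)\|\to0,$$

where $\|\cdot\|$ is the total variation norm (so that $\rho\le2$).

(A4) $r(x,a,\theta)=\int \bar r(x,a,y)\,q(x,a,\theta,dy)$, where $\bar r$ is measurable, does not depend on $\theta$, and $|\bar r|\le R$ for some $R>0$.

COMMENT. Conditions (A1)–(A3) are taken from [7]. Condition (A4) is what we mean by observed rewards. It holds if $r$ does not depend on $\theta$. It also covers any model of [7] in which the decision-maker sees $r(X_n,A_n,\theta)$: he can draw a variable with values $\pm R$ and this mean, and append it to the next state. Some such condition is needed, since nothing can be learned about a parameter that enters only an unseen reward.

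Policies may be randomized and history-dependent. Let $\mathcal F_n$ be generated by $(X_0,A_0,\dots,A_{n-1},X_n)$. Put

$$v(d,x,\theta):=E_x^{d,\theta}\sum_{n\ge0}\beta^nr(X_n,A_n,\theta),\qquad v^*(x,\theta):=\sup_dv(d,x,\theta),$$

$$\varphi(x,a,\theta):=r(x,a,\theta)+\beta\int q(x,a,\theta,dy)v^*(y,\theta)-v^*(x,\theta).$$

We use the following standard result; see [7, Propositions 1 and 1″].

PROPOSITION 1. *For each $\theta$, the function $v^*(\cdot,\theta)$ is bounded and measurable, $\sup_{a\in A(x)}\varphi(x,a,\theta)=0$, and there is an optimal stationary policy $g_\theta$.*

Write $\varphi_n:=\varphi(X_n,A_n,\theta)$. Telescoping gives, for any policy,

$$\Gamma_n:=v^*(X_n,\theta)-E_x^{d,\theta}\Big[\sum_{t\ge n}\beta^{t-n}r(X_t,A_t,\theta)\,\Big|\,\mathcal F_n\Big]=E_x^{d,\theta}\Big[\sum_{t\ge n}\beta^{t-n}|\varphi_t|\,\Big|\,\mathcal F_n\Big].\tag{1}$$

DEFINITION 1. A policy $d$ is *asymptotically optimal* (AO) in the sense of Schäl [8, 15] if $E_x^{d,\theta}\Gamma_n\to0$ for all $x$ and $\theta$. Its *total loss* is

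$$L_N(d,x,\theta):=E_x^{d,\theta}\sum_{n<N}|\varphi_n|.$$

By (1), the sum $\sum_{n<N}E_x^{d,\theta}\Gamma_n$ lies between $L_N$ and $L_N/(1-\beta)$ plus a constant.

NOTATION. Let $c_1:=R/(1-\beta)$ and $c_2:=R/(1-\beta)^2$, so that $|v|\le c_1$ and $|\varphi|\le2c_1$. Fix a dense sequence $\theta_1,\theta_2,\dots$ in $T$, and write $g_i:=g_{\theta_i}$. By (A3), every $q(x,a,\theta,\cdot)$ is absolutely continuous with respect to

$$\mu(x,a,\cdot):=\sum_i2^{-i}q(x,a,\theta_i,\cdot).$$

Since $S$ is Polish, the density $f(x,a,\theta,y)$ can be chosen measurable in $(x,a,y)$ for each $\theta$.

LEMMA 1. (a) *For every stationary policy $g$,*

$$|v(g,x,\theta')-v(g,x,\theta)|\le c_1E_x^{g,\theta}\sum_{n\ge0}\beta^n\|q(X_n,A_n,\theta',\cdot)-q(X_n,A_n,\theta,\cdot)\|\le c_2\rho(\theta,\theta').$$

*Consequently $|v^*(x,\theta')-v^*(x,\theta)|\le c_2\rho(\theta,\theta')$.*

(b) *Under any policy, the laws of the first $t$ transitions for $\theta$ and $\theta'$ differ in norm by at most $t\rho(\theta,\theta')$.*

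Proof. Let $q,q'$ be the two transition laws at $(x,g(x))$, and let $w:=v(g,\cdot,\theta')-v(g,\cdot,\theta)$. Then

$$w(x)=\int[\bar r(x,g(x),y)+\beta v(g,y,\theta')]\,(q'-q)(dy)+\beta\int w\,dq.$$

The bracket is bounded by $c_1$, and iteration gives (a). For (b), replace the transitions one at a time. ∎

## 3. Asymptotically optimal policies

We compare parameters from a given state by means of the pseudometric

$$D(x;\theta,\theta'):=\sup_l|v(g_l,x,\theta)-v(g_l,x,\theta')|.$$

Lemma 1 and (A3) give $\sup_lv(g_l,x,\theta)=v^*(x,\theta)$. Hence $|v^*(x,\theta)-v^*(x,\theta')|\le D(x;\theta,\theta')$ and, by (1),

$$|\varphi(x,g_i(x),\theta)|\le v^*(x,\theta)-v(g_i,x,\theta)\le2D(x;\theta_i,\theta).\tag{2}$$

We therefore seek estimators for which $D(X_n;\hat\theta_n,\theta)\to0$.

The first step is to estimate with a fixed accuracy $1/k$. For positive integers $i,j,k$, let

$$C_{ijk}:=\{(x,a)\in K:\|q(x,a,\theta_i,\cdot)-q(x,a,\theta_j,\cdot)\|>4/k\},$$

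and let $\psi_{ij}(x,a,y)$ be the sign of $f(x,a,\theta_i,y)-f(x,a,\theta_j,y)$. Define

$$U_n(i,j,k):=\sum_{t<n}1_{C_{ijk}}(X_t,A_t)\Big[\int\psi_{ij}(X_t,A_t,y)\,q(X_t,A_t,\theta_i,dy)-\psi_{ij}(X_t,A_t,X_{t+1})-\frac2k\Big],$$

$$V_n(i,k):=i+\Big\lceil\max_{t\le n}\sum_j2^{-j}\exp\big(U_t(i,j,k)/k\big)\Big\rceil.$$

Let $i_n(k)$ be the least $i$ that minimizes $V_n(i,k)$. We say that $C\subset K$ is *visited* at stage $t$ if $(X_t,A_t)\in C$.

LEMMA 2. *For all $d$, $x$, $\theta$ and $k$, the following holds $P_x^{d,\theta}$-almost surely. The sequence $i_n(k)$ is eventually equal to some $i(k)$, and $C_{i(k)jk}$ is visited only finitely often for every $j$ with $\rho(\theta_j,\theta)\le1/k$.*

Proof. Given $\mathcal F_t$ and $A_t$, the bracket in $U_n$ ranges in an interval of length 2 and has mean

$$\int\psi_{ij}(X_t,A_t,y)\,[q(X_t,A_t,\theta_i,dy)-q(X_t,A_t,\theta,dy)]-2/k.\tag{3}$$

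By Hoeffding's lemma, a variable $Y$ with such a range satisfies $Ee^{sY}\le\exp(sEY+s^2/2)$.

Choose $i$ with $\rho(\theta_i,\theta)\le1/k$. Then (3) is at most $-1/k$ for all $j$. Thus $\sum_j2^{-j}\exp(U_n(i,j,k)/k)$ is a nonnegative supermartingale, and $B:=\sup_nV_n(i,k)$ is almost surely finite. Only indices not exceeding $B$ can be minimizers. For each of them, $V_n$ is a nondecreasing sequence of integers, so it is eventually constant or eventually larger than $B$. Hence $i_n(k)$ settles at an index $i(k)$ whose sequence $V_n$ is bounded. In particular,

$$\sup_nU_n(i(k),j,k)<\infty\quad\text{for all }j.\tag{4}$$

Now let $i$ be arbitrary and let $\rho(\theta_j,\theta)\le1/k$. On $C_{ijk}$ the mean (3) is at least $4/k-1/k-2/k=1/k$. If $W_n$ counts the visits to $C_{ijk}$ before stage $n$, it follows that

$$\exp\big(-U_n(i,j,k)/k+W_n/(2k^2)\big)$$

is a nonnegative supermartingale. So, almost surely, $W_n\to\infty$ implies $U_n(i,j,k)\to\infty$. There are only countably many pairs $(i,j)$, and (4) completes the proof. ∎

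Next we choose the accuracy. Call $k$ *admissible* at stage $n$ if

$$D(X_n;\theta_{i_n(k')},\theta_{i_n(k)})\le11c_2/k'\quad\text{for all }k'\le k.$$

The value $k=1$ is always admissible. Let $k_n$ be the largest admissible $k\le n+1$, and put $\hat\theta_n:=\theta_{i_n(k_n)}$.

Lemma 2 concerns only the actions actually taken, so some experiments are needed. Let $u_t(x,C,l,\theta)$ be the $P_x^{g_l,\theta}$-probability that $C$ is visited before stage $t$. A *task* is a triple $e=(C,i,t)$, where $C$ is one of the countably many sets introduced above and $i,t\ge1$. Give the tasks weights $w_e>0$ with sum 1.

Stage $n$ is an *occasion* for $e$ if $u_t(X_n,C,l,\theta_i)>1/t$ for some $l$. In that case $l(n,e)$ denotes the least such $l$. Let $N_e(n)$ be the number of occasions for $e$ among the stages $0,\dots,n$.

DEFINITION 2. The policy $\hat d$ acts as follows at stage $n$. For each task $e=(C,i,t)$ and each occasion $s$ for $e$ with $n-t<s\le n$, it puts mass

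$$w_e\big/\big(t\,N_e(n)^{1/t}\big)$$

on the action $g_{l(s,e)}(X_n)$. If $\varepsilon_n$ is the sum of these masses, the remaining mass $1-\varepsilon_n$ is put on $g_{\hat\theta_n}(X_n)$.

The contribution of a task $e$ to $\varepsilon_n$ is at most $w_e$. It tends to zero whether $e$ has finitely or infinitely many occasions. By dominated convergence,

$$\varepsilon_n\to0\quad\text{on every path.}\tag{5}$$

Thus $\hat d$ is a vanishing perturbation of the "principle of estimation and control" of [7, 15].

LEMMA 3. *For all $x$ and $\theta$, the following holds $P_x^{\hat d,\theta}$-almost surely. If one of the sets $C=C_{ijk}$ is visited only finitely often, then $\sup_lu_t(X_n,C,l,\theta)\to0$ as $n\to\infty$, for every $t$.*

Proof. Fix $C$ and $t$, choose $i'$ with $\rho(\theta_{i'},\theta)\le t^{-2}$, and let $e=(C,i',t)$. By Lemma 1 (b), the values of $u_t$ for $\theta$ and $\theta_{i'}$ differ by at most $1/(2t)$.

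Let $s$ be the $b$-th occasion for $e$. At each of the stages $s,\dots,s+t-1$, whatever the history, $\hat d$ follows $g_{l(s,e)}$ with probability at least $w_e/(t(b+t)^{1/t})$. Given $\mathcal F_s$, the probability that $C$ is visited at one of these stages is therefore at least

$$\Big(\frac{w_e}t\Big)^t\frac1{b+t}\cdot\frac1{2t}.$$

For $b=t,2t,3t,\dots$ these groups of stages are disjoint, and the bounds have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many occasions almost surely imply infinitely many visits.

Hence, if $C$ is visited finitely often, then $\limsup_n\sup_lu_t(X_n,C,l,\theta)\le3/(2t)$. This holds for every $t$, and $u_t$ is nondecreasing in $t$. So each of these upper limits is zero. ∎

THEOREM 1. *Assume* (A1)–(A4). *For every $\theta\in T$ and $x\in S$, $P_x^{\hat d,\theta}$-almost surely:*

(a) $v^*(X_n,\hat\theta_n)-v^*(X_n,\theta)\to0$ *and* $\varphi(X_n,g_{\hat\theta_n}(X_n),\theta)\to0$;

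(b) $\Gamma_n\to0$.

*In particular, $\hat d$ is AO in the sense of Schäl.*

Proof. Fix $k$, choose $j$ with $\rho(\theta_j,\theta)\le1/k$, and let $C:=C_{i(k)jk}$. Outside $C$, the transition laws for $\theta_{i(k)}$ and $\theta$ differ by at most $5/k$. Lemma 1 (a) gives, for every $t$,

$$D(X_n;\theta_{i(k)},\theta)\le5c_2/k+2c_2\Big[\sup_lu_t(X_n,C,l,\theta)+\beta^t\Big].$$

By Lemmas 2 and 3, it follows that almost surely

$$\limsup_nD(X_n;\theta_{i(k)},\theta)\le5c_2/k\quad\text{for all }k.\tag{6}$$

By (6) and the triangle inequality, each fixed $k$ is eventually admissible. Thus $k_n\ge k$ for large $n$, and then the admissibility of $k_n$ gives $D(X_n;\theta_{i(k)},\hat\theta_n)\le11c_2/k$. Together with (6), this yields

$$\limsup_nD(X_n;\hat\theta_n,\theta)\le16c_2/k.$$

Since $k$ is arbitrary, $D(X_n;\hat\theta_n,\theta)\to0$, and (a) follows from (2) and the inequality preceding it.

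By (a) and (5), the bounded variables $Y_n:=E[|\varphi_n|\mid\mathcal F_n]$ tend to zero almost surely. By (1),

$$\Gamma_n\le(1-\beta)^{-1}E\Big[\sup_{t\ge n}Y_t\,\Big|\,\mathcal F_n\Big].$$

The right side tends to zero almost surely, by the dominated convergence theorem for conditional expectations along a filtration [2]. This proves (b). The last assertion follows because $\Gamma_n$ is bounded. ∎

Two examples mark the limits of Theorem 1.

EXAMPLE 1. With strongly consistent estimators, [7] also obtains $\varphi_n\to0$ almost surely. This conclusion can be lost, by the classical incomplete learning argument [14].

Let $S=\{-1,0,1\}$, $A=\{0,1\}$, $T=\{-1/2,1/2\}$ and $\bar r(x,a,y)=y$. Action 0 leads to state 0, and action 1 leads to $\pm1$ with mean $\theta$. Suppose that $\varphi_n\to0$ almost surely for $\theta=-1/2$. Then for some $n$ the event $\{A_t=0\text{ for all }t\ge n\}$ has positive probability. Its probability for $\theta=1/2$ is at least $3^{-n}$ times as large, and on it $\varphi_t=-1/2$ for all $t\ge n$.

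EXAMPLE 2. The uniformity in (A3) cannot be omitted. Let $S=\mathbb N\times\{0,1\}$, $A=\{0,1\}$ and $T=\{0,1\}^{\mathbb N}$. From $(n,\cdot)$, action $a$ leads to $(n+1,1)$ if $a$ is the $n$-th coordinate of $\theta$, and to $(n+1,0)$ otherwise. The reward is the second coordinate of the new state.

Here $T$ is compact and $q(x,a,\theta,\cdot)$ is continuous in $\theta$ for each $(x,a)$. But if $\theta$ is drawn by fair coin tossing, every policy errs with probability $1/2$ at every stage. By bounded convergence, no policy is AO.

## 4. An upper bound for the total loss

Suppose that $A(x)$ has at most $m$ elements for each $x$, where $2\le m\le\infty$. The value $m=\infty$ means that there is no restriction, and in that case we set $\lambda=0$. Let $M(\delta)$ be the least number of sets of $\rho$-diameter at most $\delta$ that cover $T$. In this section we assume that $M(\delta)<\infty$ for all $\delta>0$.

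Fix integers $N\ge2$ and $H\ge0$, with $H=0$ if $m=\infty$, and fix $\delta>0$. Choose a set $\Theta\subset T$ of at most $M(N^{-2})$ points such that every $\theta$ is within $\rho$-distance $N^{-2}$ of $\Theta$. Put

$$\ell:=\log\big(NM(N^{-2})\big),\qquad G:=\sum_{t<H}\beta^tm^{t+1}+\frac{\beta^HM(\delta)}{1-\beta},\qquad\eta:=\frac1{4c_1}\min\Big\{1,\sqrt{\frac\ell{NG}}\Big\}.$$

Note that $G\ge1$.

DEFINITION 3. The policy $d'$ divides time into blocks $k=0,1,\dots$ of independent lengths, the length $t+1$ having probability $(1-\beta)\beta^t$. Let block $k$ start at stage $\tau_k$ in state $\xi_k$. At that stage the policy draws a point $\sigma\in\Theta$ with probability

$$\nu_k(\sigma)\ \propto\ \exp\Big(\eta\sum_{j<k}v^*(\xi_j,\sigma)\Big)\prod_{n<\tau_k}f(X_n,A_n,\sigma,X_{n+1})^{1/2},$$

or uniformly if all these weights vanish. It then follows $g_\sigma$ throughout the block.

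The auxiliary variables are countably valued, and their conditional law given $\mathcal F_n$ does not involve $\theta$. Averaging over them turns $d'$ into a policy in the usual sense.

Fix the true parameter $\theta$ and a starting state. Let $P_t(\sigma,\sigma')$ be the law of the first $t+1$ transitions when the parameter is $\sigma$ and the policy is $g_{\sigma'}$. Define

$$\Delta_t(\sigma,\sigma'):=\|P_t(\sigma,\sigma')-P_t(\theta,\sigma')\|,\qquad h_t(\sigma,\sigma'):=1-\int\sqrt{dP_t(\sigma,\sigma')\,dP_t(\theta,\sigma')}.$$

The loss in a block depends on the error of a sampled parameter under its own policy. The information gained depends on its error under an independently sampled policy. The next lemma compares the two.

LEMMA 4. *For a probability $\nu$ on $\Theta$, let*

$$\bar\Delta_t:=\sum_\sigma\nu(\sigma)\Delta_t(\sigma,\sigma),\qquad I_t:=\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')h_t(\sigma,\sigma').$$

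*Then*

(a) $\bar\Delta_t\le(32\,m^{t+1}I_t)^{1/2}$ *if $m<\infty$;*

(b) $\bar\Delta_t\le(8M(\delta)I_t)^{1/2}+(t+1)\delta$.

Proof. (a) Define a measure $Q$ on paths of $t+1$ transitions by using, in each state $x$, counting measure on the set $\{g_\sigma(x):\sigma\in\Theta\}$ for the action and $\mu$ for the next state. Let $f_\sigma$ be the product of the densities $f(\cdot,\cdot,\sigma,\cdot)$ along the path. Let $1_\sigma$ indicate that all actions on the path agree with $g_\sigma$.

Then $P_t(\sigma,\sigma')$ has $Q$-density $1_{\sigma'}f_\sigma$, and $\int f_\theta\,dQ\le m^{t+1}$. With $e_\sigma:=|\sqrt{f_\sigma}-\sqrt{f_\theta}|$, we have

$$h_t(\sigma,\sigma')=\frac12\int1_{\sigma'}e_\sigma^2\,dQ,\qquad\Delta_t(\sigma,\sigma)=2\int1_\sigma(f_\theta-f_\sigma)^+dQ\le4\int1_\sigma e_\sigma\sqrt{f_\theta}\,dQ.$$

Apply the Cauchy–Schwarz inequality first to $\nu$ and then to $Q$:

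$$\bar\Delta_t\le4\int\sqrt{f_\theta}\,\Big(\sum_{\sigma'}\nu(\sigma')1_{\sigma'}\Big)^{1/2}\Big(\sum_\sigma\nu(\sigma)e_\sigma^2\Big)^{1/2}dQ\le4\,(m^{t+1})^{1/2}(2I_t)^{1/2}.$$

(b) Partition the support of $\nu$ into at most $M(\delta)$ cells $B$ of diameter at most $\delta$. If $\sigma$ and $\sigma'$ lie in the same cell, Lemma 1 (b) gives $\Delta_t(\sigma',\sigma')\le\Delta_t(\sigma,\sigma')+(t+1)\delta$. Averaging and using the Cauchy–Schwarz inequality,

$$\bar\Delta_t-(t+1)\delta\le\sum_B\sum_{\sigma,\sigma'\in B}\frac{\nu(\sigma)\nu(\sigma')}{\nu(B)}\Delta_t(\sigma,\sigma')\le\Big(M(\delta)\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')\Delta_t(\sigma,\sigma')^2\Big)^{1/2}.$$

The standard inequality $\Delta_t^2\le8h_t$ completes the proof. ∎

PROPOSITION 2. *Assume* (A1)–(A4) *and that $M(\cdot)$ is finite. There is a constant $c$, depending only on $R$ and $\beta$, such that for all $x$ and $\theta$,*

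$$L_N(d',x,\theta)\le c\big[(NG\ell)^{1/2}+N(H+1)\beta^H\delta\big].\tag{7}$$

Proof. Since $L_N\le2c_1N$, we may suppose that $\ell\le NG$. Let $\mathcal G_k$ be generated by all that has occurred before the draw for block $k$. The first $N$ blocks contain the first $N$ stages, and a block has length greater than $t$ with probability $\beta^t$. By (1), therefore, $L_N\le E\sum_{k<N}\Lambda_k$, where

$$\Lambda_k:=E\Big[\sum_{\tau_k\le n<\tau_{k+1}}|\varphi_n|\,\Big|\,\mathcal G_k\Big]=\sum_\sigma\nu_k(\sigma)\big[v^*(\xi_k,\theta)-v(g_\sigma,\xi_k,\theta)\big].$$

*Step 1: one block.* Use the notation of Lemma 4, with $\nu=\nu_k$ and starting state $\xi_k$. Put

$$b_k(\sigma):=v^*(\xi_k,\sigma)-v^*(\xi_k,\theta),\qquad\bar b:=\sum_\sigma\nu_k(\sigma)b_k(\sigma),$$

$$h:=(1-\beta)\sum_t\beta^th_t,\qquad I:=(1-\beta)\sum_t\beta^tI_t.$$

Since $v^*(\xi_k,\sigma)=v(g_\sigma,\xi_k,\sigma)$, condition (A4) gives

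$$\Lambda_k=-\bar b+\sum_\sigma\nu_k(\sigma)\big[v(g_\sigma,\xi_k,\sigma)-v(g_\sigma,\xi_k,\theta)\big]\le-\bar b+R\sum_t\beta^t\bar\Delta_t.$$

Apply Lemma 4 (a) for $t<H$ and Lemma 4 (b) for $t\ge H$, followed by the Cauchy–Schwarz inequality in $t$. With $\kappa:=c_2(H+1)\beta^H\delta$, this yields

$$\Lambda_k\le-\bar b+R\Big(\frac{32\,GI}{1-\beta}\Big)^{1/2}+\kappa\le-\bar b+\frac I{2\eta}+16\eta c_1^2G+\kappa.\tag{8}$$

Now define

$$\gamma_k:=\sum_{\sigma,\sigma'}\nu_k(\sigma)\nu_k(\sigma')\,e^{\eta b_k(\sigma)}\big(1-h(\sigma,\sigma')\big)\ge0.$$

We have $|\eta b_k|\le2\eta c_1\le1/2$, and $1/2\le e^u\le1+u+u^2$ for $|u|\le1/2$. Hence $\gamma_k\le1+\eta\bar b+4\eta^2c_1^2-I/2$. Substituting in (8),

$$\Lambda_k\le(1-\gamma_k)/\eta+20\eta c_1^2G+\kappa.\tag{9}$$

*Step 2: the sum over blocks.* Let

$$Z_k:=\frac1{|\Theta|}\sum_\sigma\exp\Big(\eta\sum_{j<k}b_j(\sigma)\Big)\prod_{n<\tau_k}\Big(\frac{f(X_n,A_n,\sigma,X_{n+1})}{f(X_n,A_n,\theta,X_{n+1})}\Big)^{1/2}.$$

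The denominators are almost surely positive, and the summands are proportional to $\nu_k(\sigma)$. Given $\mathcal G_k$, the draw $\sigma'$ and the length $t+1$, the product over block $k$ has expectation $1-h_t(\sigma,\sigma')$. Thus $E[Z_{k+1}\mid\mathcal G_k]=\gamma_kZ_k$.

Since $\gamma e^{1-\gamma}\le1$, the sequence $Z_k\exp\sum_{j<k}(1-\gamma_j)$ is a nonnegative supermartingale starting at 1. So, with probability at least $1-1/N$,

$$Z_N\exp\sum_{k<N}(1-\gamma_k)\le N.\tag{10}$$

Choose $\sigma_0\in\Theta$ with $\rho(\sigma_0,\theta)\le N^{-2}$. Conditioning on the lengths and arguing as in Lemma 1 (b), we see that the laws of the first $N$ blocks for $\theta$ and $\sigma_0$ differ in norm by at most $N^{-2}E\tau_N=1/((1-\beta)N)$. Let $F$ be the event that the likelihood of these blocks under $\sigma_0$ is less than a quarter of that under $\theta$. Then

$$\tfrac34P^\theta(F)\le P^\theta(F)-P^{\sigma_0}(F)\le\frac1{2(1-\beta)N}.$$

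Moreover, $\eta\sum_{j<N}|b_j(\sigma_0)|\le\eta c_2/N\le1/(1-\beta)$. Hence, outside $F$,

$$Z_N\ge e^{-1/(1-\beta)}/(2|\Theta|).\tag{11}$$

Inequalities (10) and (11) hold together except on an event of probability at most $2/((1-\beta)N)$. On that event we use $\sum_{k<N}(1-\gamma_k)\le N$. It follows that

$$E\sum_{k<N}(1-\gamma_k)\le\ell+\log2+3/(1-\beta).$$

Since $\ell\ge\log2$, summing (9) and inserting the value of $\eta$ proves (7). ∎

We now specialize to the following quantitative form of (A3).

(A5) $T\subset[0,1]^p$ and $\rho(\theta,\theta')\le c_0|\theta-\theta'|$, where $|\cdot|$ is the maximum norm.

THEOREM 2. *Assume* (A1)–(A5) *and that each state has at most $m\le\infty$ actions. Let $\lambda=\log(1/\beta)/\log m$ and $\alpha=\max\{1/2,(p+1)/(p+2+\lambda p)\}$. There is a policy $d$ such that*

$$\sup_{x,\theta}L_N(d,x,\theta)\le c\,N^\alpha\log N\quad\text{for all }N\ge2,$$

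*where $c$ depends only on $R$, $\beta$, $m$, $p$ and $c_0$.*

Proof. By (A5), $M(\delta)=O(\delta^{-p})$ for $\delta\le1$, and $\ell=O(\log N)$. First let $N$ be given.

If $m\beta\le1$, then $\alpha=1/2$. Take $\delta=1$ and $H=\lceil\log N/\log(1/\beta)\rceil$. Then $G=O(\log N)$ and $N\beta^H\le1$, so the right side of (7) is $O(\sqrt N\log N)$.

If $m\beta>1$, take $\delta=N^{-1/(p+2+\lambda p)}$. Let $H$ be the least integer with $m^H\ge\delta^{-p}$, or $H=0$ if $m=\infty$. Then $\beta^H\le\delta^{\lambda p}$, $G=O(\delta^{-(1-\lambda)p})$ and $H=O(\log N)$. Both $(NG)^{1/2}$ and $N\beta^H\delta$ are $O(\delta^{-(p+1)})=O(N^\alpha)$, so the right side of (7) is $O(N^\alpha\log N)$.

To obtain one policy for all $N$, run the policies for $N=2,4,8,\dots$ in succession, each for its own number of stages. Their bounds can be added because (7) is uniform in the initial state. ∎

COMMENT. By Lemma 1 and (1), $|\varphi(x,g_{\theta'}(x),\theta)|\le2c_2\rho(\theta,\theta')$. Under (A5), estimators with mean error $O(n^{-1/2})$ would therefore give the principle of estimation and control a total loss $O(\sqrt N)$. When $m\beta\le1$, Theorem 2 attains this order, up to a logarithm, even if the parameter cannot be estimated at all.

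## 5. A lower bound

THEOREM 3. *Let $p\ge1$, $2\le m\le\infty$ and $0<\beta<1$. There is a model with countable state space, $T=[0,1]^p$ and at most $m$ actions per state, satisfying* (A1)–(A5) *with $R=1$ and $c_0=2p$, such that:*

(a) *there are estimators of $\theta$ that are strongly consistent under every policy and initial state;*

(b) *for some $c>0$, all large $N$ and every policy $d$,*

$$\sup_{x,\theta}L_N(d,x,\theta)\ge c\,(N/\log N)^\alpha.$$

Proof. The model is a countable union of components, and the initial state selects the component.

*Step 1: a component.* Take a rooted tree with $J$ leaves, all at depth $H$, and at most $m$ children per node. Take also $0<\varepsilon\le J^{-1/p}/2$. The grid of mesh $\varepsilon$ in $[0,1]^p$ has more than $\varepsilon^{-p}\ge2J$ points. So there are $\sigma_0,\dots,\sigma_J\in T$ at mutual distances at least $\varepsilon$.

A *cycle* lasts $H+1$ stages. In the first $H$ of them, the decision-maker walks from the root to a leaf $j\in\{1,\dots,J\}$ of his choice, with no reward. He then either passes, with reward 0, or *tests* the leaf. A test yields a reward $\pm1$ with mean

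$$\omega_j(\theta):=-\varepsilon+2(\varepsilon-|\theta-\sigma_j|)^+.$$

The next cycle starts at the root. The state records the node, the number of the cycle and the last reward.

After $n:=\lceil J\beta^{-H}\varepsilon^{-2}\rceil$ cycles there are no more choices or rewards. From then on, the new states are independent vectors in $\{0,1\}^p$ with independent coordinates and mean $\theta$. Their average is a strongly consistent estimator, which proves (a). Conditions (A1)–(A5) are immediate.

*Step 2: the loss in a component.* We claim that, starting from the first root $x$,

$$\max_\theta L_N(d,x,\theta)\ge\frac J{64\varepsilon}\quad\text{whenever }N\ge(H+1)n.\tag{12}$$

Let $n_j$ be the number of tests of leaf $j$. Under $\sigma_0$ every test has mean $-\varepsilon$, so $v^*=0$ and each test has $|\varphi|=\varepsilon$. Thus (12) holds unless some $j$ satisfies

$$E^{\sigma_0}n_j<1/(64\varepsilon^2).$$

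Fix such a $j$. During the $n$ cycles, $\sigma_j$ differs from $\sigma_0$ only in that a test of $j$ has mean $+\varepsilon$. The Kullback–Leibler divergence between the two laws of these cycles is

$$\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\;E^{\sigma_0}n_j\le4\varepsilon^2E^{\sigma_0}n_j<\frac1{16}.$$

Since $n\ge\varepsilon^{-2}$, Markov's inequality gives $P^{\sigma_0}(n_j\ge n/2)\le1/32$. Pinsker's inequality then gives $P^{\sigma_j}(n_j<n/2)\ge1/2$.

Under $\sigma_j$ it is optimal to test $j$ in every cycle. The optimal values $v$ and $v'$ at the beginning and end of a cycle therefore satisfy $v=\beta^H\varepsilon+\beta^{H+1}v'$. Consider a cycle that starts at stage $s$ and whose last action has mean reward $\omega$. Telescoping gives

$$\sum_{t=0}^H|\varphi_{s+t}|\ge\sum_{t=0}^H\beta^t|\varphi_{s+t}|=v-\beta^H\omega-\beta^{H+1}v'=\beta^H(\varepsilon-\omega).$$

If $j$ is not tested, then $\omega\le0$. Hence $L_N(d,x,\sigma_j)\ge n\beta^H\varepsilon/4\ge J/(4\varepsilon)$, which proves (12).

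*Step 3: choice of components.* Take one component for each $i=1,2,\dots$, as follows.

- If $m\beta\le1$, let $H=0$, $J=1$ and $\varepsilon=2^{-i}$. Then $n=4^i$.
- If $1<m\beta<\infty$, let $H=i$, $J=m^i$ and $\varepsilon=J^{-1/p}/2$. Then $n=\lceil4J^{1+\lambda+2/p}\rceil$.
- If $m=\infty$, let $H=1$, $J=2^i$ and $\varepsilon=J^{-1/p}/2$. Then $n=\lceil4J^{1+2/p}/\beta\rceil$.

In each case $J/\varepsilon$ is at least a constant times $n^\alpha$, successive values of $n$ have bounded ratios, and $H=O(\log n)$. For large $N$, choose the last component with $(H+1)n\le N$. Its $n$ is at least a constant times $N/\log N$, and (b) follows from (12). ∎

COMMENT. The construction explains the threshold. A useless test at depth $H$ is charged in full by Schäl's criterion, whereas a missed opportunity there may cost only $\beta^H\varepsilon$ per cycle. Searching all the leaves costs about $m^H/\varepsilon$. Not searching costs about $N\beta^H\varepsilon$, apart from the length of a cycle. The product of these two costs is $N(m\beta)^H$, so depth makes the problem harder exactly when $m\beta>1$.

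## 6. Concluding remarks

For models satisfying (A1)–(A4), strongly consistent estimators are not needed for asymptotic optimality in Schäl's sense. In the Lipschitz case, their existence does not improve the worst-case exponent of the total loss either. What they do secure is the pathwise convergence $\varphi_n\to0$, which Example 1 shows can otherwise be unattainable.

Three points remain open. Theorems 2 and 3 differ by logarithmic factors. The policies of Theorems 1 and 2 are different, and we have not shown that one policy has both properties. Finally, our results do not settle the problem with incomplete state information raised in [7, Section 6], because the equivalent model on the space of conditional distributions need not satisfy (A3), and its state depends on the unknown parameter.

## References

[1] Agarwal A., Zhang T. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. *Advances in Neural Information Processing Systems*, **35** (2022).

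[2] Blackwell D., Dubins L. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, **33** (1962) 882–886.

[3] Bubeck S., Munos R. Open loop optimistic planning. *Proceedings of the Conference on Learning Theory*, 2010.

[4] Cohen M. K., Catt E., Hutter M. A strongly asymptotically optimal agent in general environments. *Proceedings of IJCAI*, 2019; arXiv:1903.01021.

[5] Devroye L., Lugosi G. Combinatorial Methods in Density Estimation. New York, Springer, 2001.

[6] He J., Zhou D., Gu Q. Nearly minimax optimal reinforcement learning for discounted MDPs. *Advances in Neural Information Processing Systems*, **34** (2021).

[7] Hernández-Lerma O. Approximation and adaptive policies in discounted dynamic programming. *Control and Cybernetics*, **15** (1986), No. 1.

[8] Hernández-Lerma O. Adaptive Markov Control Processes. New York, Springer, 1989.

[9] Kleinberg R., Slivkins A., Upfal E. Multi-armed bandits in metric spaces. *Proceedings of the ACM Symposium on Theory of Computing*, 2008.

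[10] Kumar P. R., Becker A. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, **27** (1982) 137–146.

[11] Lattimore T., Hutter M., Sunehag P. The sample-complexity of general reinforcement learning. *Proceedings of the International Conference on Machine Learning*, 2013.

[12] Leike J., Lattimore T., Orseau L., Hutter M. Thompson sampling is asymptotically optimal in general environments. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2016.

[13] Lepski O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, **35** (1990) 454–466.

[14] Rothschild M. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, **9** (1974) 185–202.

[15] Schäl M. Estimation and control in discounted stochastic dynamic programming. *Stochastics*, **20** (1987) 51–71.

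[16] Xu W., Dong S., Van Roy B. Posterior sampling for continuing environments. arXiv:2211.15931.

[17] Zhang T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, **4** (2022) 834–857.
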